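\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\CV}{\mathcal{V}}
\newcommand{\tG}{\theta^*}
\newcommand{\minL}{\underline{L}}
\newcommand{\CBBO}{CB\texorpdfstring{\textsuperscript{2}}{2}O}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

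\title{\textbf{A Short Proof of Global Convergence for\\ Consensus-Based Bi-Level Optimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Consensus-based bi-level optimization (\CBBO) is a derivative-free particle method for minimizing one nonconvex function over the global minimizers of another. Garc\'ia Trillos, Li, Riedl and Zhu proved that its mean-field law approaches the solution exponentially fast, up to any prescribed accuracy. We give a short and self-contained proof of their theorem, with the same rate and the same time window. The mass near the solution is bounded from below by completing two squares, and the consensus point is located by two set inclusions. Since the first estimate holds before the quantile and temperature parameters are chosen, no bootstrap argument is needed. The proof uses only that the objectives are continuous and that the solution is unique, so four of the five original assumptions on the objectives can be dropped. When they are kept, the same estimates also yield the original explicit ranges for the hyperparameters.
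\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

When a loss function $L$ has many global minimizers, a second criterion $G$ can be used to choose among them. This leads to the bi-level optimization problem
\begin{equation}
\label{eq:bilevel}
    \tG:=\argmin_{\theta\in\Theta}G(\theta),
    \qquad
    \Theta:=\argmin_{\theta\in\R^d}L(\theta),
\end{equation}
in which neither objective has to be convex or smooth. The \CBBO{} method of Garc\'ia Trillos, Li, Riedl and Zhu~\cite{cb2o} searches for $\tG$ with a swarm of particles. At each time it selects the fraction $\beta$ of particles with the lowest values of $L$ and averages their positions with weights $e^{-\alpha G}$. All particles drift towards this consensus point $m$ and diffuse in proportion to their distance from it. In the mean-field model with isotropic noise, the law $\rho_t$ of a particle obeys the Fokker-Planck equation
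\begin{equation}
\label{eq:fp}
    \partial_t\rho_t
    =\lambda\operatorname{div}\big((\theta-m(\rho_t))\rho_t\big)
    +\frac{\sigma^2}{2}\Delta\big(|\theta-m(\rho_t)|^2\rho_t\big).
\end{equation}
The main convergence result for the method, \cite[Theorem~2.7]{cb2o}, says that for small $\beta$ and large $\alpha$ the distance $W_2(\rho_t,\delta_{\tG})$ decays exponentially until it reaches a prescribed level. Its proof takes about nine pages and imports a central estimate from~\cite{fkr}. This note proves the theorem, including that estimate, in about two.

\subsection{Contributions}

As in \cite{fkr,cb2o}, we track three quantities: the second moment of $\rho_t$ around $\tG$, the error $|m(\rho_t)-\tG|$, and the mass of a small ball around $\tG$. The computation for the second moment is the known one. The rest becomes simpler in three ways.

First, the three estimates no longer depend on each other in a circle. In \cite{cb2o} the mass bound requires control of the consensus point, which requires the mass bound, and a continuation argument closes the loop. However, the consensus point lies in a fixed ball by its very definition \cite[Remark~2.1]{cb2o}. This crude bound suffices for the mass estimate, and each of the three estimates is then applied exactly once.

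Second, we replace the quantitative quantiled Laplace principle \cite[Proposition~4.2]{cb2o}. It rests on two H\"older conditions, two inverse continuity conditions and an auxiliary minimizer of $G$ on a neighborhood of $\Theta$. Our Proposition~\ref{prop:laplace} needs only that the \emph{joint} sub-level sets of $L$ and $G$ shrink to $\tG$, which is automatic by compactness.

Third, we prove the mass bound in a few lines (Proposition~\ref{prop:mass}). The proof of \cite[Proposition~4.6]{fkr}, on which \cite{cb2o} relies, uses an exponential mollifier and divides the ball into regions according to the distance from the boundary and the direction of the drift. For a power of $1-|x|^2$, one algebraic identity covers the whole ball.

\subsection{Related Works}

\paragraph{Related works in consensus-based optimization.}
Consensus-based optimization originates in \cite{pinnau} and was analyzed in \cite{carrillo}. The strategy of combining the squared Wasserstein distance, a quantitative Laplace principle and a mass bound obtained from a compactly supported test function is due to Fornasier, Klock and Riedl~\cite{fkr}. An a priori bound on the consensus point is also available, and used, when that point is projected onto a ball~\cite{truncated} or the domain is bounded~\cite{beddrich}. A piecewise polynomial radial test function appears in \cite{truncated}, and barriers built from $(r^2-|x|^2)_+^2$ are classical for uniformly parabolic equations \cite[Chapter~II]{lieberman}. Our observation is that such a barrier handles the degenerate equation~\eqref{eq:fp} without the case distinctions that persist in recent versions of the mass bound, such as the one in~\cite{hilbert}.

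\paragraph{Related works in consensus-based bi-level optimization.}
The method, the theorem, and the idea of bounding the quantile through the mass near $\tG$ all come from \cite{cb2o}. The Laplace principle of that paper is extended to swarms with malicious agents in \cite{attack}. Chao, Sun, Riedl, Khadiv and Etesami~\cite{soft} treat a variant with a smoothed quantile, for which they also obtain finite-particle guarantees. Their hypotheses again include an error bound for $L$ and inverse continuity of $G$ around an auxiliary minimizer. We know of no earlier proof of \cite[Theorem~2.7]{cb2o} that avoids such conditions.

\subsection{Organization}

Section~\ref{sec:main} defines the dynamics and states the theorem. Section~\ref{sec:proofs} contains its proof, and Section~\ref{sec:conclusions} concludes. Appendix~\ref{sec:explicit}, which the proof does not use, recovers the explicit hyperparameter ranges of \cite{cb2o}.

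\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $B_r(\theta)$ for closed balls, and $\minL:=\inf L$. The point $\tG$ is called $\theta^*_{\mathrm{good}}$ in \cite{cb2o}. The space $\CP_p(\R^d)$ of probability measures with finite $p$-th moment carries the Wasserstein distance $W_p$, and
\[
    \CV(\varrho):=\frac12W_2^2(\varrho,\delta_{\tG})=\frac12\int|\theta-\tG|^2\,d\varrho(\theta).
\]

\section{The \CBBO{} Dynamics and Main Theoretical Result}
\label{sec:main}

This section recalls the setting of \cite[Section~2.1]{cb2o} and then states the convergence theorem.

\subsection{The Mean-Field \CBBO{} Dynamics}

Fix $\alpha,\delta_q,\lambda,\sigma,R>0$ and $\beta\in(0,1)$. For a probability measure $\varrho$, the quantiles of $L$ and the selected set are
\begin{equation}
\label{eq:Q}
    q_a[\varrho]:=\inf\{q:\varrho(L\le q)\ge a\},
    \qquad
    Q[\varrho]:=\bigg\{\theta\in B_R(0):L(\theta)\le\frac2\beta\int_{\beta/2}^{\beta}q_a[\varrho]\,da+\delta_q\bigg\},
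\end{equation}
and the consensus point is
\begin{equation}
\label{eq:m}
    m(\varrho):=\frac{\int_{Q[\varrho]}\theta\,e^{-\alpha G(\theta)}\,d\varrho(\theta)}{\int_{Q[\varrho]}e^{-\alpha G(\theta)}\,d\varrho(\theta)}\ \in B_R(0).
\end{equation}
We set $m(\varrho):=0$ if the denominator vanishes. The proof will show that this does not happen along the solutions we consider.

\begin{definition}[Weak solution]
\label{def:weak}
A curve $\rho\in\CC([0,T],\CP_2(\R^d))$ is a weak solution of \eqref{eq:fp} if, with $m_t:=m(\rho_t)$,
\begin{equation}
\label{eq:weak}
    \frac{d}{dt}\int\phi\,d\rho_t=\int\CA_t\phi\,d\rho_t,
    \qquad
    \CA_t\phi:=-\lambda\langle\theta-m_t,\nabla\phi\rangle+\frac{\sigma^2}{2}|\theta-m_t|^2\Delta\phi,
\end{equation}
for every $\phi\in\CC_c^\infty(\R^d)$ and $t\in(0,T)$.\footnote{The drift term is printed with the opposite sign in \cite[Definition~2.2]{cb2o}. The sign here is the one dictated by \eqref{eq:fp} and used in the proofs of \cite{cb2o}.}
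\end{definition}

\begin{remark}[Test functions]
\label{rem:test}
If $\phi\in\CC^2(\R^d)$ has bounded Hessian, then $t\mapsto\int\phi\,d\rho_t$ is Lipschitz and \eqref{eq:weak} holds for almost every $t$. To see this, multiply $\phi$ by a smooth cutoff $\chi(\cdot/n)$ and mollify. This gives $\phi_n\in\CC_c^\infty(\R^d)$ that have uniformly bounded Hessians and converge to $\phi$ locally in $\CC^2$. As $|m_t|\le R$, we have $|\phi_n|+|\CA_t\phi_n|\le C(1+|\theta|^2)$ uniformly in $n$ and $t$. The second moments of $\rho_t$ are bounded, so dominated convergence applies to the time-integrated form of \eqref{eq:weak}.
\end{remark}

\subsection{Global Convergence in Mean-Field Law}
\label{sec:convergence}

We keep only Assumption~A1 of \cite{cb2o} and the standing requirement made there on the radius $R$.

\begin{assumption}
\label{asm:main}
The functions $L,G:\R^d\to\R$ are continuous, problem \eqref{eq:bilevel} has exactly one solution $\tG$, and $R\ge|\tG|+r_R$ for some $r_R>0$.
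\end{assumption}

\begin{theorem}[Convergence of the mean-field \CBBO{} dynamics]
\label{thm:main}
Suppose that Assumption~\ref{asm:main} holds, that $\lambda,\sigma>0$ satisfy $\kappa:=2\lambda-d\sigma^2>0$, and that $\rho_0\in\CP_2(\R^d)$ satisfies $\tG\in\supp\rho_0$. Given $\varepsilon\in(0,\CV(\rho_0))$ and $\vartheta\in(0,1)$, put
\[
    T^*:=\frac{1}{(1-\vartheta)\kappa}\log\frac{\CV(\rho_0)}{\varepsilon}.
\]
There is $\delta_0>0$ with the following property. For each $\delta_q\in(0,\delta_0]$ there are $\alpha_0,\beta_0>0$ such that, whenever $\alpha>\alpha_0$ and $0<\beta<\beta_0$, every weak solution of \eqref{eq:fp} on $[0,T^*]$ starting from $\rho_0$ satisfies
\[
    \CV(\rho_T)=\varepsilon
    \quad\text{for some}\quad
    T\in\left[\frac{1-\vartheta}{1+\vartheta/2}\,T^*,\,T^*\right],
\]
and
\[
    W_2^2(\rho_t,\delta_{\tG})\le W_2^2(\rho_0,\delta_{\tG})\,e^{-(1-\vartheta)\kappa t}
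    \quad\text{for all }t\in[0,T].
\]
\end{theorem}

The conclusion is that of \cite[Theorem~2.7]{cb2o}. That theorem additionally assumes finite fourth moments, continuity of $t\mapsto m_t$, and the conditions A2--A5 listed in Appendix~\ref{sec:explicit}. Both statements concern a given weak solution. The existence of solutions is a separate matter \cite[Theorem~2.4]{cb2o}, which we neither use nor revisit.

\begin{remark}[Choice of the hyperparameters]
The thresholds $\delta_0$, $\beta_0$ and $\alpha_0$ are specified in \eqref{eq:inclusions} and \eqref{eq:thresholds}. Under the hypotheses of \cite[Theorem~2.7]{cb2o}, one may instead take the explicit values of \cite[Remarks~2.8--2.10]{cb2o}; see Proposition~\ref{prop:explicit} and Remark~\ref{rem:compare}.
\end{remark}

\section{Proof Details for Section~\ref{sec:convergence}}
\label{sec:proofs}

Throughout this section the hypotheses of Theorem~\ref{thm:main} are in force, and $\rho$ denotes a weak solution on $[0,T^*]$ starting from $\rho_0$. As in \cite{cb2o}, we use the constant
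\[
    c:=\min\left\{\frac{\vartheta\kappa}{2\sqrt2\,(\lambda+d\sigma^2)},\ \sqrt{\frac{\vartheta\kappa}{d\sigma^2}}\right\}\in(0,1).
\]

\subsection{Proof Sketch}

The functional $\CV$ decays at the required rate when $m_t$ is close to $\tG$ (Lemma~\ref{lem:V}). The point $m_t$ is close to $\tG$ when the mass near $\tG$ is large compared with $\beta$ and with a quantity that is exponentially small in $\alpha$ (Proposition~\ref{prop:laplace}). This mass has a lower bound that depends on neither $\alpha$ nor $\beta$ (Proposition~\ref{prop:mass}), so these two parameters can be chosen last.

\subsection{Time-Evolution of the Second Moment}

\begin{lemma}[cf.\ {\cite[Lemma~4.1]{cb2o}}]
\label{lem:V}
The function $t\mapsto\CV(\rho_t)$ is Lipschitz. At almost every $t$ for which $|m_t-\tG|\le c\sqrt{\CV(\rho_t)}$,
\[
    -(1+\vartheta/2)\,\kappa\,\CV(\rho_t)\le\frac{d}{dt}\CV(\rho_t)\le-(1-\vartheta)\,\kappa\,\CV(\rho_t).
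\]
\end{lemma}

\begin{proof}
By Remark~\ref{rem:test} we may take $\phi=\frac12|\theta-\tG|^2$ in \eqref{eq:weak}. Writing $\theta-m_t=(\theta-\tG)-(m_t-\tG)$ gives
\[
    \frac{d}{dt}\CV(\rho_t)+\kappa\CV(\rho_t)
    =(\lambda-d\sigma^2)\int\langle\theta-\tG,m_t-\tG\rangle\,d\rho_t+\frac{d\sigma^2}{2}|m_t-\tG|^2.
\]
By Cauchy-Schwarz, the first term on the right has modulus at most $\sqrt2(\lambda+d\sigma^2)\,c\,\CV(\rho_t)\le\frac{\vartheta}{2}\kappa\CV(\rho_t)$. The second lies between $0$ and $\frac{d\sigma^2}{2}c^2\CV(\rho_t)\le\frac{\vartheta}{2}\kappa\CV(\rho_t)$.
\end{proof}

\subsection{A Laplace Principle from Joint Sub-Level Sets}

For $\delta,u>0$ consider
\[
    S(\delta,u):=\big\{\theta\in B_R(0):L(\theta)\le\minL+\delta,\ G(\theta)\le G(\tG)+u\big\}.
\]
By Assumption~\ref{asm:main}, these sets are compact neighborhoods of $\tG$ that decrease to $\{\tG\}$ as $\delta,u\downarrow0$. By compactness, they eventually lie in any given ball around $\tG$. Thus for every $\eta>0$ we can choose $\delta_0,u>0$, and then for every $\delta_q\in(0,\delta_0]$ a radius $r>0$, such that
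\begin{equation}
\label{eq:inclusions}
    S(2\delta_0,2u)\subset B_\eta(\tG)
    \qquad\text{and}\qquad
    B_r(\tG)\subset S(\delta_q,u).
\end{equation}

\begin{proposition}[Location of the consensus point]
\label{prop:laplace}
Assume \eqref{eq:inclusions} with $\delta_q\le\delta_0$. Let $\varrho\in\CP_2(\R^d)$ satisfy $\varrho(B_r(\tG))>0$ and
\begin{equation}
\label{eq:beta}
    \beta\le\varrho\big(L\le\minL+2\delta_0-\delta_q\big).
\end{equation}
Then
\[
    |m(\varrho)-\tG|\le\eta+\frac{e^{-\alpha u}}{\varrho(B_r(\tG))}\sqrt{2\CV(\varrho)}.
\]
Condition \eqref{eq:beta} holds in particular if $\beta\le\varrho(B_r(\tG))$.
\end{proposition}

\begin{proof}
By \eqref{eq:beta} we have $\minL\le q_a[\varrho]\le\minL+2\delta_0-\delta_q$ for $0<a\le\beta$. The threshold that defines $Q:=Q[\varrho]$ in \eqref{eq:Q} therefore lies between $\minL+\delta_q$ and $\minL+2\delta_0$. Rescale the weight in \eqref{eq:m} to $\omega:=e^{-\alpha(G-G(\tG)-u)}$. The first inclusion in \eqref{eq:inclusions} gives $\omega\le e^{-\alpha u}$ on $Q\setminus B_\eta(\tG)$. The second gives $B_r(\tG)\subset Q$ and $\omega\ge1$ on $B_r(\tG)$. Splitting the numerator into the parts inside and outside $B_\eta(\tG)$, we get
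\[
    |m(\varrho)-\tG|
    \le\frac{\int_Q|\theta-\tG|\,\omega\,d\varrho}{\int_Q\omega\,d\varrho}
    \le\eta+\frac{e^{-\alpha u}}{\varrho(B_r(\tG))}\int|\theta-\tG|\,d\varrho,
\]
and the last integral is at most $\sqrt{2\CV(\varrho)}$. The final claim holds because $L\le\minL+\delta_q\le\minL+2\delta_0-\delta_q$ on $B_r(\tG)$.
\end{proof}

\subsection{A Lower Bound for the Mass by Completing Two Squares}

The diffusion in \eqref{eq:fp} degenerates at $m_t$. The drift vanishes there to the same order as the noise amplitude, which is why it can be absorbed into a square.

\begin{proposition}[Mass near the solution]
\label{prop:mass}
Let $\tau\in[0,T^*]$ and $M\ge0$, and suppose that $|m_t-\tG|\le M$ for $0<t<\tau$. Then, for all $r>0$ and $t\in[0,\tau]$,
\[
    \rho_t(B_r(\tG))\ge\mu(r,M):=\frac12\,\rho_0(B_{r/2}(\tG))\,e^{-p(r,M)T^*}>0,
\]
where
\[
    p(r,M):=\frac{2\lambda^2}{\sigma^2}+\frac{\sigma^2(d+1)^2}{2}\Big(1+\frac Mr\Big)^2.
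\]
\end{proposition}

\begin{proof}
Put $x:=(\theta-\tG)/r$, $v:=(\theta-m_t)/r$ and $w:=(1-|x|^2)_+$. For $k>2$ the function $\phi:=w^k$ belongs to $\CC_c^2(\R^d)$, and $\CA_t\phi=0$ where $|x|\ge1$. Where $|x|<1$, differentiation gives
\[
    \CA_t\phi=kw^{k-2}\Big[2\lambda w\langle v,x\rangle+\sigma^2|v|^2\big(2(k-1)|x|^2-dw\big)\Big].
\]
The bracket is at least $-2\lambda w|v||x|+\sigma^2|v|^2(2|x|^2-dw)$. Since $|x|^2=1-w$, this expression equals
\begin{equation}
\label{eq:squares}
    \Big(\sigma|v||x|-\frac{\lambda}{\sigma}w\Big)^2
    +\sigma^2|v|^2\Big(1-\frac{d+1}{2}w\Big)^2
    -\Big(\frac{\lambda^2}{\sigma^2}+\frac{\sigma^2(d+1)^2}{4}|v|^2\Big)w^2.
\end{equation}
Dropping the two squares and using $|v|\le1+M/r$, we obtain $\CA_t\phi\ge-\frac k2\,p(r,M)\,\phi$ on all of $\R^d$ for $0<t<\tau$. Remark~\ref{rem:test} and Gr\"onwall's inequality now yield
\[
    \rho_t(B_r(\tG))\ge\int\phi\,d\rho_t\ge e^{-kp(r,M)T^*/2}\int\phi\,d\rho_0
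    \ge e^{-kp(r,M)T^*/2}\Big(\frac34\Big)^k\rho_0(B_{r/2}(\tG)).
\]
Let $k\downarrow2$ and note that $9/16>1/2$. The bound is positive because $\tG\in\supp\rho_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof_main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Choice of the hyperparameters.}
Take $\eta:=c\sqrt\varepsilon/2$. Choose $\delta_0$ and $u$, and for $\delta_q\in(0,\delta_0]$ the radius $r$, as in \eqref{eq:inclusions}. Set
\begin{equation}
\label{eq:thresholds}
    \beta_0:=\mu(r,2R),
    \qquad
    \alpha_0:=\frac1u\log\frac{2\sqrt2}{c\,\mu(r,2R)}.
\end{equation}

\textbf{The consensus point.}
Both $m_t$ and $\tG$ lie in $B_R(0)$, so Proposition~\ref{prop:mass} gives $\rho_t(B_r(\tG))\ge\mu(r,2R)$ on all of $[0,T^*]$. For $\beta<\beta_0$ and $\alpha>\alpha_0$, Proposition~\ref{prop:laplace} therefore gives, on the same interval,
\begin{equation}
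\label{eq:close}
    |m_t-\tG|\le\frac c2\sqrt\varepsilon+\frac c2\sqrt{\CV(\rho_t)}.
\end{equation}

\textbf{Decay.}
Let $T$ be the first time in $[0,T^*]$ at which $\CV(\rho_t)=\varepsilon$, and let $T:=T^*$ if there is none. On $[0,T]$ we have $\CV(\rho_t)\ge\varepsilon$, so Lemma~\ref{lem:V} applies by \eqref{eq:close}. Integrating its inequalities, we find
\[
    \CV(\rho_0)\,e^{-(1+\vartheta/2)\kappa t}\le\CV(\rho_t)\le\CV(\rho_0)\,e^{-(1-\vartheta)\kappa t}
    \qquad\text{for }t\in[0,T].
\]
The upper bound is the asserted decay. It equals $\varepsilon$ at $t=T^*$, so $\CV(\rho_T)=\varepsilon$ also when $T=T^*$. The lower bound at $t=T$ then reads $T\ge\frac{1-\vartheta}{1+\vartheta/2}T^*$.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

Global convergence of \CBBO{} in mean-field law follows from a second-moment identity, the inclusions \eqref{eq:inclusions} and the two squares in \eqref{eq:squares}. Growth conditions on $L$ and $G$ are needed only to express the constants in \eqref{eq:inclusions} by formulas. Like the original theorem, the result concerns the mean-field equation on a finite time interval and says nothing about finitely many particles.

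\appendix

\section{Explicit Hyperparameters under the Original Assumptions}
\label{sec:explicit}

The remarks following \cite[Theorem~2.7]{cb2o} give formulas for the thresholds. We show here that our three estimates cover these values as well. Write $\CN_s(\Theta):=\{\theta:\dist(\theta,\Theta)\le s\}$. The additional conditions of \cite[Assumption~2.6]{cb2o} are the following, with all constants positive.
\begin{enumerate}[label=A\arabic*,start=2,leftmargin=35pt]
    \item $L(\theta)-\minL\le H_L|\theta-\tG|^{h_L}$ on $B_{R_L^H}(\tG)$.
    \item $\dist(\theta,\Theta)\le(L(\theta)-\minL)^{\nu_L}/\eta_L$ on $\CN_{R_L}(\Theta)$, and $L-\minL>L_\infty$ outside this set.
    \item $|G(\theta)-G(\tG)|\le H_G|\theta-\tG|^{h_G}$ on $B_{R_G^H}(\tG)$.\footnote{In \cite{cb2o} this condition is displayed without the absolute value, but it is called H\"older continuity and is used with the absolute value in the proof of Proposition~4.2 there. We read it as it is used. Theorem~\ref{thm:main} needs neither form.}
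    \item For each $s\in(0,R_G]$ there is $\tilde\theta\in B_s(\tG)$ such that $|\theta-\tilde\theta|\le(G(\theta)-G(\tilde\theta))^{\nu_G}/\eta_G$ on $B_s(\tG)$, and $G-G(\tilde\theta)>G_\infty$ on $\CN_s(\Theta)\setminus B_s(\tG)$.
\end{enumerate}
With $\eta=c\sqrt\varepsilon/2$ as before, the constants of \cite[Section~4.5]{cb2o} are
\begin{align*}
    u&:=\tfrac14\min\big\{(\eta_G\eta)^{1/\nu_G},G_\infty\big\},
    &r_G&:=\min\big\{R_G,R_G^H,(2u/H_G)^{1/h_G}\big\},\\
    \delta_0&:=\tfrac12\min\big\{L_\infty,(\eta_Lr_G)^{1/\nu_L}\big\},
    &r_H&:=\min\big\{R_L^H,((2\delta_0-\delta_q)/H_L)^{1/h_L}\big\},\\
    M&:=c\sqrt{\CV(\rho_0)},
    &r&:=\min\big\{r_R,\tilde r,R_L^H,(\delta_q/H_L)^{1/h_L}\big\}.
\end{align*}
Here $\delta_q\in(0,\delta_0]$, and $\tilde r>0$ is the largest $s\le r_G$ such that $G\le G(\tG)+u$ on $B_s(\tG)$. Replacing $2R$ by $M$ in the thresholds is the only step for which we need a continuity argument of the kind used in \cite{fkr,cb2o}.

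\begin{proposition}
\label{prop:explicit}
Assume in addition A2--A5. For weak solutions with $t\mapsto m_t$ continuous, Theorem~\ref{thm:main} holds with the above $\delta_0$ and with
\[
    \beta_0=\mu(r_H,M),
    \qquad
    \alpha_0=\frac1u\log\frac{2\sqrt2}{c\,\mu(r,M)}.
\]
\end{proposition}

\begin{proof}
\textbf{The inclusions \eqref{eq:inclusions}.}
The second one follows from A2 and the definition of $r$. For the first, let $\tilde\theta$ be given by A5 with $s=r_G$, and note that $|G-G(\tG)|\le2u$ on $B_{r_G}(\tG)$ by A4. A point $\theta\in S(2\delta_0,2u)$ lies in $\CN_{r_G}(\Theta)$ by A3 and satisfies $G(\theta)-G(\tilde\theta)\le4u\le G_\infty$. By A5 it lies in $B_{r_G}(\tG)$. This ball contains a point at distance at least $r_G$ from $\tilde\theta$, and A5 at that point gives $r_G\le(4u)^{\nu_G}/\eta_G\le\eta$.

\textbf{The consensus point.}
Let $\alpha>\alpha_0$ and $\beta<\beta_0$, and define $T$ as in Section~\ref{sec:proof_main}. Suppose that $\tau\in[0,T]$ and that $|m_t-\tG|\le M$ for $0<t<\tau$. By A2 we have $L\le\minL+2\delta_0-\delta_q$ on $B_{r_H}(\tG)$, so Proposition~\ref{prop:mass} with radius $r_H$ gives \eqref{eq:beta} for $\rho_t$, $t\le\tau$. Proposition~\ref{prop:mass} with radius $r$ and Proposition~\ref{prop:laplace} then give \eqref{eq:close} on $[0,\tau]$, with strict inequality because $\alpha>\alpha_0$ and $\CV(\rho_t)\ge\varepsilon$. By Lemma~\ref{lem:V},
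\[
    |m_\tau-\tG|<c\sqrt{\CV(\rho_\tau)}\le c\sqrt{\CV(\rho_0)}=M.
\]
Hence there is no first time $\tau\in[0,T]$ with $|m_\tau-\tG|\ge M$, and by continuity no such time at all. We may thus take $\tau=T$. Then \eqref{eq:close} holds on $[0,T]$, and the last step of Section~\ref{sec:proof_main} applies unchanged.
\end{proof}

\begin{remark}[Comparison with the original thresholds]
\label{rem:compare}
The value $\delta_0$ is that of \cite[Remark~2.8]{cb2o}. The thresholds of \cite[Remarks~2.9 and~2.10]{cb2o} are
\begin{align*}
    \hat\beta_0&=\tfrac12\,\rho_0(B_{r_H/2}(\tG))\,e^{-\hat p(r_H)T^*},\\
    \hat\alpha_0&=\frac1u\left(\log\frac{4\sqrt2}{c\,\rho_0(B_{r/2}(\tG))}+\max\Big\{\frac12\log\frac{\CV(\rho_0)}{\varepsilon},\ \hat p(r)T^*\Big\}\right),
\end{align*}
where, for some $\gamma\in(1/2,1)$ with $d(1-\gamma)^2\le(2\gamma-1)\gamma$,
\[
    \hat p(s)=2\max\left\{\frac{\lambda(\gamma s+M\sqrt\gamma)}{(1-\gamma)^2s}+\frac{\sigma^2(\gamma s^2+M^2)(2\gamma+d)}{(1-\gamma)^4s^2},\ \frac{2\lambda^2}{(2\gamma-1)\sigma^2}\right\}.
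\]
The conditions on $\gamma$ imply $\gamma/(1-\gamma)^4\ge4d\ge d+1$. Since twice a maximum dominates the sum,
\[
    \hat p(s)\ge\frac{2\lambda^2}{\sigma^2}+\sigma^2(d+1)^2\Big(1+\frac{M^2}{s^2}\Big)\ge p(s,M).
\]
Therefore $\hat\beta_0\le\beta_0$ and $\hat\alpha_0\ge\alpha_0$, and Proposition~\ref{prop:explicit} covers every choice of $\delta_q$, $\beta$ and $\alpha$ admitted in \cite{cb2o}.
\end{remark}

\begin{remark}[Problems excluded by A5]
Condition A5 forces $\tG$ to be an isolated point of $\Theta$. Indeed, suppose that $\theta_n\in\Theta\setminus\{\tG\}$ converge to $\tG$. For large $n$, A5 with $s=|\theta_n-\tG|/2$ gives points $\tilde\theta_n\to\tG$ with $G(\theta_n)-G(\tilde\theta_n)>G_\infty$, contradicting the continuity of $G$. Theorem~\ref{thm:main} has no such restriction. It applies, for instance, when $\Theta$ is a circle on which $G$ has a unique minimizer, as in the experiments of \cite[Section~5.2]{cb2o}.
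\end{remark}

\end{document}
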